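\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Stable universal approximation]{Stable universal approximation of continuous maps with values in non-locally convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether continuous maps from a compact space $K$ to a non-locally convex space can be approximated from finitely many measurements in a way that is stable under perturbations of the data. For values in $\ell_p$, $0<p<1$, the least Lipschitz constant compatible with arbitrary accuracy is shown to be exactly $(\dim K+1)^{1/p-1}$, even when nonlinear and adaptive methods are allowed. On infinite dimensional compact convex sets the best H\"older exponent is $p$. We also determine all quasi-Banach spaces $Y$ and compacts $K$ for which $C(K,Y)$ has the bounded approximation property.
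\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A universal approximation theorem produces, for a continuous map $T$ on a compact set $K$, a network that is uniformly close to $T$. Such theorems hold between all locally convex spaces \cite{Oli-Pes,Zappala}. Zappala \cite[Theorem~4.2]{Zappala} also treats topological vector spaces that are not locally convex, provided that $K$ has finite topological dimension $d$. The proof approximates $T$ by $\sum_i\eta_i(\cdot)T(x_i)$, where at most $d+1$ of the weights $\eta_i$ are nonzero at any point; see also Shuchat \cite{Shuchat}. By Cauty's example \cite{Cauty}, general targets require some hypothesis on $K$. A classical target such as $\ell_p$, $0<p<1$, requires none, because one can truncate the coordinates.

The formula above is also a method for learning $T$ from samples. In $\ell_p$ it amplifies errors in the samples by at most $(d+1)^{1/p-1}$, whatever the accuracy. This suggests the question of the present article. \emph{Does the dependence on the dimension come from the construction, or must every method of training the network suffer from it?}

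For Banach spaces, stable nonlinear approximation is studied in \cite{CDPW,God-Kal,Liu-Shen}. Godefroy and Kalton \cite{God-Kal} proved that Lipschitz approximations of the identity with finite dimensional range can be replaced by linear ones with the same constant. Such linearizations rely on averaging, which does not preserve bounds when the unit ball is not convex. Without local convexity, the closest results concern linear operators. Kalton \cite{Kalton} showed that $C(K,\ell_p)$ distinguishes the interval from the Cantor set. Cabello S\'anchez \cite{Cabello} observed that $C(K,Y)$ inherits the bounded approximation property from $Y$ when $\dim K<\infty$. A metric notion of dimension gives upper bounds for Lipschitz extension into quasi-Banach spaces in \cite{Bima}. We know of no earlier lower bound for stability in terms of $\dim K$, even for linear methods.

Our main result, Theorem~\ref{thm:Lipschitz}, is that no method improves on the constant $(d+1)^{1/p-1}$. Thus finite dimension is necessary and sufficient for Lipschitz stable universal approximation in $\ell_p$, and the best constant determines the dimension. Theorem~\ref{thm:Holder} shows what can be achieved independently of the dimension: H\"older stability with exponent $p$, and no better. Theorem~\ref{thm:BAP} is the converse of the observation in \cite{Cabello}, for every non-locally convex quasi-Banach space. In contrast, Theorem~\ref{thm:Lp} shows that for values in $L_p$ the best constant is $1$ on every compact.

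\section{Preliminaries}

Vector spaces are real, $K$ is a nonempty compact Hausdorff space, and $\dim$ is the covering dimension. The vector space in which $K$ may lie plays no role. We fix $0<p<1$. A \emph{$p$-Banach space} is a complete quasi-normed space $Y$ in which $\|y+y'\|^p\le\|y\|^p+\|y'\|^p$. Every quasi-Banach space can be renormed in this way for some $p$ \cite{KPR}. Spaces of bounded maps, such as $C(K,Y)$, carry the supremum quasi-norm.

\begin{definition}
{\rm
A \emph{measurement} is either an evaluation $T\mapsto T(x)$ or a continuous linear functional on $C(K,Y)$. A \emph{rule} is a map $\Phi:C(K,Y)\to C(K,Y)$ of the form
\[
\Phi(T)=D(z_1,\ldots,z_n),\qquad z_r=\Lambda_{r;z_1,\ldots,z_{r-1}}(T),
\]
where the $\Lambda$'s are measurements. The number $n$, the map $D$, and the dependence of each measurement on the earlier outcomes are arbitrary. A family of rules is \emph{universal} if, for every compact $\mathcal C\subset C(K,Y)$ and $\varepsilon>0$, it contains a rule with $\|\Phi(T)-T\|\le\varepsilon$ for all $T\in\mathcal C$.
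}
\end{definition}

Rules include all deterministic algorithms that train a network on a fixed number of input-output pairs, and all bounded operators of finite rank. A \emph{modulus} is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A rule has modulus $\omega$ on the ball of radius $R\in(0,\infty]$ if
\begin{equation}\label{eq:modulus}
\|\Phi(T)-\Phi(T')\|\le\omega(\|T-T'\|)\quad\text{whenever }\|T\|,\|T'\|<R.
\end{equation}
It is \emph{$\lambda$-Lipschitz} if this holds with $\omega(t)=\lambda t$ and $R=\infty$. Testing on constant maps shows that a modulus shared by a universal family satisfies $\omega(t)\ge t$ for $t<R$, if $Y\neq0$.

A compact set $\mathcal C\subset C(K,Y)$ is equicontinuous. So, given $\varepsilon>0$, there are a finite partition of unity $\{\eta_i\}$ and points $x_i\in K$ with
\begin{equation}\label{eq:partition}
\|T(x)-T(x_i)\|\le\varepsilon\quad\text{whenever }T\in\mathcal C\text{ and }\eta_i(x)\ne0.
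\end{equation}
When $\dim K=d<\infty$ we choose them so that at most $d+1$ of the $\eta_i$ are nonzero at any point. Then $\sum_i\eta_i^p\le(d+1)^{1-p}$, and the linear rule of \cite[Lemma~4.1]{Zappala} satisfies
\begin{equation}\label{eq:sampling}
ST=\sum_i\eta_i(\cdot)T(x_i),\qquad\|S\|\le(d+1)^{1/p-1}.
\end{equation}
Its error on $\mathcal C$ is at most $(d+1)^{1/p-1}\varepsilon$.

Let $\Delta_k$ be the simplex of probability vectors in $\R^k$. A continuous map $g$ from a compact space to a closed cell $Q$ is \emph{essential} if its restriction to $g^{-1}(\partial Q)$ has no continuous extension to the whole space with values in $\partial Q$. We use three classical facts; see \cite{Dowker,Engelking}.
\begin{itemize}
\item[(E1)] If $2\le k\le\dim K+1$, there is an essential map $f:K\to\Delta_k$.
\item[(E2)] If moreover $\dim K<\infty$, then $f$ can be chosen so that $f\times\mathrm{id}_Q$ is essential for every closed cell $Q$.
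\item[(E3)] Let $Q\subset\R^n$ be a cell whose boundary meets each ray from an interior point $o$ exactly once. Let $g:K\to Q$ be essential and $H:K\to\R^n$ continuous. If the segment $[g(x),H(x)]$ misses $o$ whenever $g(x)\in\partial Q$, then $H$ takes the value $o$.
\end{itemize}
The first is Alexandroff's theorem. For the second, take an essential $g:K\to[0,1]^d$ with $d=\dim K$. By Hopf's extension theorem, $g$ pulls the fundamental class back to a nonzero relative \v Cech class. By the suspension isomorphism so does $g\times\mathrm{id}_Q$, which is therefore essential. It stays essential when only $k-1$ coordinates of $g$ are kept. The third fact follows from Borsuk's homotopy extension theorem and radial projection. Applied to $H=w/\sum_iw_i$ and the barycenter of $\Delta_k$, it gives the following.
\begin{itemize}
\item[(E4)] Let $f:K\to\Delta_k$ be essential. If $w_1,\ldots,w_k\ge0$ are continuous, $\sum_iw_i>0$, and $w_i=0$ wherever $f_i=0$, then $w_1(x)=\cdots=w_k(x)$ for some $x$.
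\end{itemize}

Finally, let $g$ be a standard Gaussian vector in $\R^n$, $n\geq 2$. Then $\E\|g\|_\infty^2=O(\log n)$, and the Poincar\'e inequality $\Var h(g)\le\E\|\nabla h(g)\|_2^2$ holds for square integrable, locally Lipschitz $h$. For a Lipschitz vector field $V$ on $\R^n$,
\begin{align}
&\E\langle g,V(g)\rangle=\E\dv V(g),\label{eq:Stein}\\
&\E\big(\langle g,V(g)\rangle-\dv V(g)\big)^2\le\E\|V(g)\|_2^2+\E\|DV(g)\|_{\rm HS}^2,\label{eq:Stein2}
\end{align}
where HS denotes the Hilbert--Schmidt norm. See \cite{Bel-Zha,Bogachev}.

\section{Lipschitz stable approximation in $\ell_p$}

The lower bounds start from one observation. Finitely many measurements cannot distinguish a continuous map from a suitable discontinuous one, while the output of a rule is always continuous. A rule must therefore interpolate between the values of a step function.

\begin{lemma}\label{lem:local}
Let $Y$ be a $p$-Banach space, and suppose that there is a universal family of rules with modulus $\omega$ on the ball of radius $R$. Let $f:K\to\Delta_k$ be continuous, $E\subset Y$ a finite dimensional subspace, $U=\{v\in E:\|v\|<R\}$, $U_0\subset U$ compact, and $\varepsilon>0$. Then there is a continuous map $(x,u)\mapsto\Psi_x(u)$ from $K\times U^k$ to $Y$ such that
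\begin{itemize}
\item[(a)] $\|\Psi_x(u)-\Psi_x(u')\|\le\omega(\max_i\|u_i-u_i'\|)$;
\item[(b)] $\|\Psi_x(v,\ldots,v)-v\|\le\varepsilon$ for $v\in U_0$;
\item[(c)] $\Psi_x(u)$ does not depend on $u_i$ if $f_i(x)\le1/(2k)$.
\end{itemize}
If the rules are linear operators of finite rank and $R=\infty$, each $\Psi_x$ can be taken linear.
\end{lemma}

\begin{proof}
On $C(K,E)$ every measurement is given by integration against finitely many Radon measures. It therefore extends to bounded Borel maps $K\to E$. Each rule $\Phi$ extends too, by the same formula, and still takes values in $C(K,Y)$. We claim that \eqref{eq:modulus} persists.

Let $F,G$ be Borel maps of quasi-norm less than $R$, and put $H=(F,G)$. For a pair of maps, let $N$ list the outcomes on the first map of the measurements made in computing $\Phi(F)$, and the outcomes on the second map of those made in computing $\Phi(G)$. Thus $N$ is linear and has finite rank. Approximate $H$ uniformly by Borel step functions with values in $H(K)$. By regularity, the indicators of the steps can be approximated, in $L_1$ of the measures involved, by disjointly supported continuous functions with values in $[0,1]$. This gives continuous maps $H_n$ with values in $\{tH(z):0\le t\le1,\ z\in K\}$ and $N(H_n)\to N(H)$.

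The space $N(C(K,E^2))$ is finite dimensional. Hence it contains $N(H)$, and $N$ has a continuous linear right inverse on it. Adding to $H_n$ continuous maps that tend uniformly to $0$, we obtain continuous pairs $(F_n,G_n)$ with $N(F_n,G_n)=N(H)$. By induction on the measurements, $\Phi(F_n)=\Phi(F)$ and $\Phi(G_n)=\Phi(G)$. Also $\|F_n\|,\|G_n\|<R$ for large $n$, and $\limsup\|F_n-G_n\|\le\|F-G\|$. The claim follows.

Now partition $K$ into Borel sets $A_i\subset\{f_i\ge1/k\}$, and put
\[
\chi(x,z)=\big(1-2k\|f(x)-f(z)\|_\infty\big)_+,\qquad F_{x,u}=\chi(x,\cdot)\sum_{i=1}^k1_{A_i}u_i.
\]
Choose $\Phi$ with error at most $\varepsilon$ on the compact set $\{\chi(x,\cdot)v:x\in K,\ v\in U_0\}$, and define $\Psi_x(u)=\Phi(F_{x,u})(x)$. The map $F_{x,u}$ depends continuously on $(x,u)$, and $\|F_{x,u}-F_{x,u'}\|\le\max_i\|u_i-u_i'\|$. So the claim gives continuity and (a). Property (b) follows from $\chi(x,x)=1$. If $f_i(x)\le1/(2k)$, then $\chi(x,\cdot)$ vanishes on $A_i$, which gives (c). A finite rank operator can be written with fixed functionals and linear $D$, and its extension is then linear.
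\end{proof}

For linear interpolation in $\ell_p^m$, the normalized traces play the role of the weights $\eta_i$.

\begin{lemma}\label{lem:trace}
Let $k\ge2$, $\lambda\ge1$ and $0<\delta<1/(3k)$, and let $m$ be large enough in terms of these numbers. Suppose that $m\times m$ matrices $W_1,\ldots,W_k$ satisfy
\begin{equation}\label{eq:W}
\Big\|\sum_iW_iv_i\Big\|_p\le\lambda\max_i\|v_i\|_p\quad\text{for all }v_1,\ldots,v_k\in\R^m,
\end{equation}
and that $\tr W_i\ge(1/k-\delta)m$ for all $i$. Then $\lambda\ge k^{1/p}(1/k-3\delta)$.
\end{lemma}

\begin{proof}
Since $\|\cdot\|_1\le\|\cdot\|_p$, every column of $W_i$ has $\ell_1$ norm at most $\lambda$. In particular the diagonal entries are at most $\lambda$, so $J_i=\{j:(W_i)_{jj}\ge1/k-2\delta\}$ has at least $\delta m/\lambda$ elements. Choose $j_i\in J_i$ uniformly and independently. For $i\ne l$, the event $j_i=j_l$ has probability at most $\lambda/(\delta m)$, and $\E|(W_l)_{j_ij_l}|\le\lambda^2/(\delta m)$. For large $m$ there is therefore a choice of distinct indices with $\sum_{i\ne l}|(W_l)_{j_ij_l}|\le\delta$. Then $\sum_lW_le_{j_l}$ has $k$ coordinates that are at least $1/k-3\delta$.
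\end{proof}

For a nonlinear rule, the derivative of $\Psi_x$ satisfies \eqref{eq:W}, but it need not be continuous in $x$. Its Gaussian average is continuous in $x$, but need not satisfy \eqref{eq:W}. We connect the two by showing that, for large $m$, the normalized traces of the derivative concentrate near their averages. The use of \eqref{eq:Stein2} to control the fluctuations of a divergence is borrowed from statistics \cite{Bel-Zha}.

\begin{theorem}\label{thm:Lipschitz}
The $\lambda$-Lipschitz rules on $C(K,\ell_p)$ form a universal family if and only if $K$ has finite dimension and
\[
\lambda\ge(\dim K+1)^{1/p-1}.
\]
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:sampling}. Suppose that the family is universal, so that $\lambda\ge1$. Fix an integer $k$ with $2\le k\le\dim K+1$ and an essential map $f:K\to\Delta_k$. We must show that $\lambda\ge k^{1/p-1}$. In what follows $m\to\infty$, and all estimates are uniform in $x$, with constants depending only on $k$ and $\lambda$.

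Apply Lemma~\ref{lem:local} with $E=\ell_p^m$, and compose with the projection onto the first $m$ coordinates. We get maps $\Psi_x:(\R^m)^k\to\R^m$ satisfying (a)--(c) with $\omega(t)=\lambda t$. Changing one entry at a time in (a) gives
\begin{equation}\label{eq:l1}
\|\Psi_x(u)-\Psi_x(u')\|_1\le\lambda\sum_i\|u_i-u_i'\|_1.
\end{equation}
Let $g_0,\ldots,g_k$ be independent standard Gaussian vectors in $\R^m$. If $0\in U_0$, then $\|\Psi_x(v,\ldots,v)-v\|_1$ is at most $\varepsilon$ on $U_0$, and at most $\varepsilon+(k\lambda+1)\|v\|_1$ everywhere. Taking $U_0$ large and $\varepsilon$ small in terms of $m$, we may thus assume that
\begin{equation}\label{eq:diagonal}
\big|\E\langle g_0,\Psi_x(g_0,\ldots,g_0)\rangle-m\big|\le1.
\end{equation}
Put
\[
\sigma=m^{-1/4},\qquad u=(g_0+\sigma g_1,\ldots,g_0+\sigma g_k),\qquad\psi_x=\Psi_x(u).
\]
For each $x$, Rademacher's theorem shows that $\Psi_x$ is almost surely differentiable at $u$. Its partial derivatives $W_1(x),\ldots,W_k(x)$ at $u$ are random matrices satisfying \eqref{eq:W}. By \eqref{eq:Stein},
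\[
w_i(x):=\frac1m\E\tr W_i(x)=\frac1{\sigma m}\E\langle g_i,\psi_x\rangle,\qquad\sum_iw_i(x)=\frac1m\E\langle g_0,\psi_x\rangle.
\]
The first formula and dominated convergence show that $w_i$ is continuous. By (c), $w_i$ vanishes wherever $f_i$ does. The second formula, together with \eqref{eq:l1} and \eqref{eq:diagonal}, gives
\[
\Big|\sum_iw_i(x)-1\Big|\le\frac1m+\frac{\lambda\sigma}{m}\,\E\|g_0\|_\infty\sum_{i=1}^k\E\|g_i\|_1=o(1).
\]
We apply (E4) to the positive parts of the $w_i$, and find a point $x$ at which
\begin{equation}\label{eq:mean}
w_1(x)=\cdots=w_k(x)=1/k+o(1).
\end{equation}

Fix this point, and regard $\psi=\psi_x-\E\psi_x$ as a function of $(g_0,\ldots,g_k)$. Each of the $(k+1)m$ columns of $D\psi$ has $\ell_1$ norm at most $k\lambda$. Hence
\[
\|D\psi\|_{\rm HS}^2=O(m),\qquad\|(D\psi)^{\mathsf T}g_i\|_2^2=O(m)\|g_i\|_\infty^2.
\]
The Poincar\'e inequality gives first $\E\|\psi\|_2^2=O(m)$, and then
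\[
\Var\langle g_i,\psi\rangle\le2\E\|\psi\|_2^2+2\E\|(D\psi)^{\mathsf T}g_i\|_2^2=O(m\log m).
\]
For $1\le i\le k$, apply \eqref{eq:Stein2} to the vector field that equals $\psi$ in the block of $g_i$ and vanishes in the other blocks. Its divergence is $\sigma\tr W_i(x)$, so
\[
\E\big(\langle g_i,\psi\rangle-\sigma\tr W_i(x)\big)^2=O(m).
\]
The last two estimates yield
\[
\Var\Big(\frac1m\tr W_i(x)\Big)=O\Big(\frac{\log m}{\sigma^2m}\Big)=o(1).
\]
Let $0<\delta<1/(3k)$. By \eqref{eq:mean} and Chebyshev's inequality, for large $m$ the $k$ inequalities $\tr W_i(x)\ge(1/k-\delta)m$ hold simultaneously with positive probability. Lemma~\ref{lem:trace} gives $\lambda\ge k^{1/p}(1/k-3\delta)$, and we let $\delta\to0$.
\end{proof}

The infimum of the possible constants does not change if the outputs are required to be networks. Indeed, let $K$ be a finite dimensional compact in a paracompact topological vector space. By \cite[Theorem~4.2]{Zappala}, the vector $(\eta_i)$ in \eqref{eq:sampling} can be replaced by an encoder followed by a network, with an arbitrarily small change of $S$ in operator norm. Only the last linear layer then depends on the data.

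The lower bound passes, up to a constant factor, to every space with a complemented copy of $\ell_p$: compose the rules with the embedding and the projection. It also applies to every Lipschitz retraction from the bounded maps $K\to\ell_p$ onto $C(K,\ell_p)$, since such a retraction can replace the extended rule in Lemma~\ref{lem:local}. For real valued functions on metrizable compacts, Lindenstrauss \cite{Lindenstrauss} constructed such retractions with a constant independent of $K$.

\section{H\"older stable approximation in $\ell_p$}

We now ask which moduli remain possible as the dimension grows. Derivatives are no longer available, and we compare volumes instead. In this section $\R^m$ carries the quasi-norm $|v|=(m^{-1}\sum_j|v_j|^p)^{1/p}$, which makes it isometric to $\ell_p^m$. We write $B(r)=\{|v|\le r\}$ and $\rho=8^{-1/p}$. Since $\exp(m-\sum_j|v_j|^p)\ge1$ on $B(1)$,
\begin{equation}\label{eq:volume}
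\vol B(r)\le(\kappa r)^m,\qquad\kappa=e\int_\R e^{-|s|^p}\,ds.
\end{equation}

The next lemma says that a $d$-parameter family of sets of exponentially small volume can be avoided continuously. Its proof adapts the random filling technique of Gromov \cite{Gromov}. We interpolate by exchanging coordinates, because linear interpolation would make the constant depend on $d$.

\begin{lemma}\label{lem:avoid}
Let $c_0=2^{1-1/p}\rho/\kappa$, and let $A,\beta>0$ satisfy $A\beta<c_0$. Let $m$ be large enough in terms of $p,d,A,\beta$. Suppose that $L$ is compact, $\dim L\le d$, and $\Gamma\subset L\times\R^m$ is a compact set each of whose fibers $\Gamma_x$ is covered by at most $A^m$ open balls of radius $\beta$. Then there is a continuous map $y:L\to[-\rho,\rho]^m$ with $y(x)\notin\Gamma_x$ for all $x$.
\end{lemma}

\begin{proof}
Give $Z=[-\rho,\rho]^m$ the uniform probability measure. For a probability vector $\theta=(\theta_0,\ldots,\theta_d)$, cut $[0,m]$ into consecutive intervals $J_0,\ldots,J_d$ of lengths $m\theta_i$. For $y_0,\ldots,y_d\in Z$, define $\mu_\theta(y_0,\ldots,y_d)\in Z$ to have $j$th coordinate
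\[
\sum_{i=0}^d\operatorname{length}\big(J_i\cap[j-1,j]\big)\,y_{i,j}.
\]
This point is continuous in $\theta$, and does not depend on $y_i$ when $\theta_i=0$. Rounding the endpoints of the $J_i$ down to integers changes at most $d$ coordinates. For large $m$ it therefore moves the point by at most $\beta$. There are at most $(m+1)^d$ rounded configurations. For each of them, the point is uniform in $Z$ when the $y_i$ are independent and uniform.

Let $O$ be a union of at most $A^m$ open balls of radius $\beta$. Call $(y_0,\ldots,y_d)$ \emph{bad for $O$} if $\mu_\theta(y_0,\ldots,y_d)\in O$ for some $\theta$. By \eqref{eq:volume}, the open set of bad tuples has probability at most
\[
(m+1)^dA^m\Big(\frac{2^{1/p}\kappa\beta}{2\rho}\Big)^m=(m+1)^d\Big(\frac{A\beta}{c_0}\Big)^m.
\]
For large $m$ this is less than $M^{-d-2}$, where $M=2(d+1)!$.

Since $\Gamma$ is compact, there are a finite open cover $\{U_\nu\}$ of $L$ of order at most $d+1$ and sets $O_\nu$ as above, with $\Gamma_x\subset O_\nu$ for $x\in U_\nu$. By a \emph{flag} we mean a chain $\{\nu\}=\sigma_0\subset\cdots\subset\sigma_r$ of simplices of the nerve with $\dim\sigma_i=i$. We choose a point $y_\sigma\in Z$ for each simplex so that the following holds for every flag: if $(y_{\sigma_0},\ldots,y_{\sigma_r})$ is completed by $d-r$ random points, the result is bad for $O_\nu$ with probability at most $M^{r-d-1}$.

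The choice is made by induction on $r=\dim\sigma$. There are $(r+1)!$ flags ending in $\sigma$. By Fubini's theorem and Markov's inequality, a random $y_\sigma$ violates the requirement for a given one of them with probability at most $1/M$. Some $y_\sigma$ therefore satisfies them all. As $M^{r-d-1}<1$, the tuple of each flag has a completion that is not bad for $O_\nu$.

On each simplex of the barycentric subdivision of the nerve, interpolate the points $y_\sigma$ by $\mu_\theta$, placing $y_\sigma$ and its barycentric coordinate in position $\dim\sigma$. These maps agree on common faces. Let $y$ be their composition with the map from $L$ to the nerve given by a partition of unity subordinate to $\{U_\nu\}$. The image of $x$ in the nerve lies in the simplex spanned by a flag whose first vertex $\nu$ satisfies $x\in U_\nu$. Hence $y(x)\notin O_\nu\supset\Gamma_x$.
\end{proof}

\begin{theorem}\label{thm:Holder}
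There are constants $c,C>0$, depending only on $p$, with the following properties.
\begin{itemize}
\item[(i)] For every $K$, there is a universal family of rules on $C(K,\ell_p)$ whose modulus on the unit ball is
\[
C\min\big\{(\dim K+1)^{1/p-1}t,\ t^p\big\}.
\]
The first term is omitted if $\dim K=\infty$.
\item[(ii)] Suppose that $K$ has a closed subset of finite dimension $d$, and that some universal family on $C(K,\ell_p)$ has modulus $\omega$ on the unit ball. Let $0<a\le\rho$ satisfy $\omega(a)\le\rho$. Then
\[
\omega(t)\ge c\min\big\{(d+1)^{1/p-1}t,\ a^{1-p}t^p\big\}\quad\text{for }0<t\le a.
\]
\end{itemize}
In particular, on an infinite dimensional compact convex subset of a Hausdorff topological vector space, a universal family that is uniformly $\alpha$-H\"older on the unit ball exists if and only if $\alpha\le p$.
\end{theorem}

\begin{proof}
For (i) we use trimmed means. Given $\theta\in\Delta_n$ and $z\in\R^n$, let $q$ be the quantile function of the measure $\sum_i\theta_i\delta_{z_i}$, and put $M_\theta(z)=3\int_{1/3}^{2/3}q$. This is continuous in $(\theta,z)$ and commutes with the addition of a constant. By Chebyshev's inequality,
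\begin{equation}\label{eq:quantile}
|q(r)|^p\le3\sum_i\theta_i|z_i|^p\quad\text{for }1/3<r<2/3.
\end{equation}
Given $z$ and $z'$, let $h^p=3\sum_i\theta_i(|z_i|^p+|z_i'|^p)$. By \eqref{eq:quantile}, truncating all entries to $[-h,h]$ changes neither trimmed mean. Since monotone rearrangement is a contraction in $L_1$,
\begin{equation}\label{eq:trimmed}
|M_\theta(z)-M_\theta(z')|\le3\sum_i\theta_i\min\{|z_i-z_i'|,2h\}.
\end{equation}

Take $\eta_i,x_i$ as in \eqref{eq:partition}, and define $\Phi(T)(x)$ by applying $M_{\eta(x)}$ to $T(x_1),\ldots,T(x_n)$ in each coordinate. The result is continuous in $x$ by dominated convergence. By \eqref{eq:quantile},
\begin{equation}\label{eq:robust}
\|\Phi(T')-T\|^p\le3\|T'-T\|^p+3\varepsilon^p\quad\text{for }T\in\mathcal C\text{ and all }T',
\end{equation}
so these rules are universal. Let $T,T'$ lie in the unit ball, and put $t=\|T-T'\|$. The first term of the minimum in \eqref{eq:trimmed} gives $\|\Phi(T)-\Phi(T')\|\le3(\dim K+1)^{1/p-1}t$. The minimum is also at most $(2h)^{1-p}|z_i-z_i'|^p$. The values $h_j$ of $h$ in the different coordinates satisfy $\sum_jh_j^p\le6$, so H\"older's inequality gives
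\[
\|\Phi(T)(x)-\Phi(T')(x)\|^p\le3^p\Big(\sum_j(2h_j)^p\Big)^{1-p}(t^p)^p\le3^p12^{1-p}(t^p)^p.
\]
This proves (i).

For (ii), let $L\subset K$ be closed with $\dim L=d$. We claim that
\begin{equation}\label{eq:claim}
\omega\big(b(3/k)^{1/p}\big)\ge\frac{c_0b}{\kappa k}\quad\text{for }2\le k\le d+1\text{ and }0<b\le a.
\end{equation}
Suppose not. Put $A=\kappa k/b$, choose $\beta>\omega(b(3/k)^{1/p})$ with $A\beta<c_0$, and take $m$ as in Lemma~\ref{lem:avoid}. Choose $f:L\to\Delta_k$ as in (E2), and extend it continuously to $K$. Let $Q=B(2^{-1/p})$. Lemma~\ref{lem:local} with $U_0=Q$ and $\varepsilon=\rho$, followed by the coordinate projection, gives maps $\Psi_x$ with values in $\R^m$.

We test $\Psi_x$ on a staircase. Say that the interval $I_n=[nb/k,(n+1)b/k]$, $n\in\mathbb Z$, has \emph{type} $i\in\{1,\ldots,k\}$ if $n\equiv i\pmod k$. Let $\gamma_i:\R\to\R$ be the continuous function with $\gamma_i(0)=0$ that has slope $k$ on the intervals of type $i$ and is constant on the others. It differs from the identity by at most $b$. Applying $\gamma_i$ in each coordinate, put
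\[
G_x(s)=\Psi_x(\gamma_1(s),\ldots,\gamma_k(s)),\qquad x\in L,\ s\in Q.
\]
This is defined because $|\gamma_i(s)|^p\le1/2+1/8<1$. By (a) and (b),
\begin{equation}\label{eq:near}
|G_x(s)-s|^p\le\omega(b)^p+\rho^p\le1/4.
\end{equation}
Choose continuous $\varphi_i:\R\to[0,1]$, equal to $1$ on the intervals of type $i$, with $\sum_i\varphi_i\le2$. Define
\[
w_i(x,s)=f_i(x)+\min\{1,2kf_i(x)\}\,\frac1m\sum_{j=1}^m\varphi_i(s_j).
\]
Then $1\le\sum_iw_i\le3$. Let $\Sigma\subset L\times Q$ be the compact set where $w_1=\cdots=w_k$, and let $\Gamma=\{(x,G_x(s)):(x,s)\in\Sigma\}$.

We verify the hypothesis of Lemma~\ref{lem:avoid}. The boxes $I_{n_1}\times\cdots\times I_{n_m}$ that meet $Q$ lie in $B(1)$, so by \eqref{eq:volume} there are at most $A^m$ of them. Let $(x,s),(x,s')\in\Sigma$, with $s$ and $s'$ in the same box. If $f_i(x)>1/(2k)$, the inequality $w_i(x,s)\le3/k$ shows that at most $3m/k$ sides of the box have type $i$. Hence $|\gamma_i(s)-\gamma_i(s')|\le b(3/k)^{1/p}$. By (c), the other indices $i$ do not affect $\Psi_x$. Therefore $|G_x(s)-G_x(s')|<\beta$, and $\Gamma_x$ is covered by at most $A^m$ open balls of radius $\beta$.

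Let $y$ be the map given by Lemma~\ref{lem:avoid}, and set
\[
H(x,s)=\Big(\frac{w(x,s)}{\sum_iw_i(x,s)},\ G_x(s)-y(x)\Big).
\]
We compare $H$ with the essential map $f\times\mathrm{id}_Q$, taking $o=((1/k,\ldots,1/k),0)$. If $f_i(x)=0$, then $w_i(x,s)=0$. If $s\in\partial Q$, then \eqref{eq:near} gives $|G_x(s)-y(x)-s|^p\le3/8<|s|^p$. In either case the segment from $(f(x),s)$ to $H(x,s)$ misses $o$. By (E3), $H(x,s)=o$ for some $(x,s)$. This means that $y(x)\in\Gamma_x$, a contradiction. So \eqref{eq:claim} holds.

Given $0<t\le a$, let $k=\min\{d+1,\lfloor(a/t)^p\rfloor\}$. If $k\ge2$, then \eqref{eq:claim} with $b=t(k/3)^{1/p}$ gives $\omega(t)\ge3^{-1/p}c_0\kappa^{-1}k^{1/p-1}t$. If $k=1$, we use $\omega(t)\ge t$. Since $2k\ge\min\{d+1,(a/t)^p\}$, part (ii) follows. The last assertion holds because an infinite dimensional convex set contains simplices of all dimensions.
\end{proof}

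Inequality \eqref{eq:robust} shows that a nonlinear rule can control the effect of noise on \emph{clean} data with a constant independent of $K$. The loss in Theorem~\ref{thm:Lipschitz} is forced by comparing two noisy inputs. We also note that some infinite dimensional compacts have no closed subsets of positive finite dimension \cite{Engelking}. Theorem~\ref{thm:Lipschitz} applies to them, but we have not determined their best H\"older exponent.

\section{Stable approximation in other non-locally convex spaces}

A quasi-Banach space has the \emph{bounded approximation property} (BAP) if, for some $\lambda$, the finite rank operators of norm at most $\lambda$ approximate the identity uniformly on compact sets. Such operators on $C(K,Y)$ are rules, and \eqref{eq:sampling} can be followed by a coordinate projection. So Theorem~\ref{thm:Lipschitz} shows that the least such $\lambda$ for $C(K,\ell_p)$ is $(\dim K+1)^{1/p-1}$. For linear operators, any failure of local convexity suffices for the qualitative conclusion. As in \cite{Kalton}, the idea is to extract convex combinations in $Y$ from an operator on $C(K,Y)$.

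\begin{theorem}\label{thm:BAP}
Let $Y$ be a quasi-Banach space. Then $C(K,Y)$ has the BAP if and only if $Y$ has the BAP and either $Y$ is locally convex or $\dim K<\infty$.
\end{theorem}

\begin{proof}
We may assume that $Y$ is a $p$-Banach space. Sufficiency is known \cite{Cabello}: compose $S$ with finite rank operators on $Y$, noting that $\|S\|\le1$ on every $K$ if $Y$ is normed.

Suppose that $C(K,Y)$ has the BAP with constant $\lambda\geq1$. Then so does $Y$, which is the range of a contractive projection on $C(K,Y)$. Assume that $\dim K=\infty$. Let $y=\sum_l\theta_ly_l$ be a convex combination of vectors in the unit ball of $Y$. It suffices to show that $\|y\|^p\le\lambda^{2p}+3$.

Choose a finite rank operator $P$ on $Y$ with $\|P\|\le\lambda$ and $\|Py-y\|\le1$, and fix a Euclidean norm $\|\cdot\|_2$ on $P(Y)$. For $k\ge2$, take an essential $f:K\to\Delta_k$. Apply the linear case of Lemma~\ref{lem:local} to the span of the $y_l$, with $U_0=\{y\}$ and $\varepsilon=1/\lambda$. Writing $P\Psi_x(u)=\sum_iW_i(x)u_i$, we have
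\[
\Big\|\sum_iW_i(x)u_i\Big\|\le\lambda^2\max_i\|u_i\|,\qquad\Big\|\sum_iW_i(x)y-Py\Big\|\le1.
\]
Put $w_i(x)=f_i(x)+\sum_l\|W_i(x)y_l\|_2$. In an $n$-dimensional Euclidean space, $\sum_i\|z_i\|_2\le n\max_\pm\|\sum_i\pm z_i\|_2$. Hence $\sum_iw_i\le M$, with $M$ independent of $k$. By (E4), there is a point $x$ with $w_i(x)\le M/k$ for all $i$.

Choose $u_1,\ldots,u_k$ independently, each equal to $y_l$ with probability $\theta_l$. Then
\[
\E\Big\|\sum_iW_i(x)(u_i-y)\Big\|_2^2\le\sum_iw_i(x)^2\le M^2/k.
\]
For large $k$, some choice therefore satisfies $\|\sum_iW_i(x)(u_i-y)\|\le1$. The $p$-triangle inequality now gives $\|y\|^p\le\lambda^{2p}+3$.
\end{proof}

In particular, if $K$ is the Hilbert cube and $Y$ is not locally convex, then $C(K,Y)$ has no Schauder basis. The restriction to finite rank matters in Theorem~\ref{thm:BAP}. The space $L_p=L_p[0,1]$ contains $\ell_p$ isometrically, but in $L_p$ samples can be interlaced instead of averaged.

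\begin{theorem}\label{thm:Lp}
For every $K$, the linear rules of norm at most $1$ form a universal family on $C(K,L_p)$.
\end{theorem}

\begin{proof}
Let $\theta\in\Delta_n$ and $u_1,\ldots,u_n\in L_p$. Divide $[0,1]$ into $N$ equal intervals, and divide each such interval $I$ into consecutive pieces of relative lengths $\theta_1,\ldots,\theta_n$. Let $R_N(\theta;u)$ be the function whose restriction to the $i$th piece is the affinely compressed copy of $u_i|_I$. It is linear in $u$, and
\[
\|R_N(\theta;u)\|^p=\sum_i\theta_i\|u_i\|^p.
\]
Moreover, $R_N(\theta;u)$ is continuous in $\theta$, and $R_N(\theta;v,\ldots,v)\to v$ uniformly in $\theta$ as $N\to\infty$. Both facts are clear for continuous functions, and they extend to $L_p$ by density and the displayed identity. The identity also makes the convergence uniform for $v$ in a compact set.

Take $\eta_i,x_i$ as in \eqref{eq:partition}, and put $\Phi(T)(x)=R_N(\eta(x);T(x_1),\ldots,T(x_n))$. Then $\|\Phi\|\le1$. The set $\{T(x):T\in\mathcal C,\ x\in K\}$ is compact, so for large $N$ we have $\|\Phi(T)-T\|^p\le2\varepsilon^p$ for all $T\in\mathcal C$.
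\end{proof}

\end{document}
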